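# NECESSARY AND SUFFICIENT CONDITIONS IN THE STRONG LAWS FOR L-STATISTICS WITH NONNEGATIVE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an L-statistic of an i.i.d. sample whose weights are generated by a finite nonnegative measure on (0,1). For every norming sequence that varies by a bounded factor on dyadic blocks, we show that two deterministic series decide the almost sure order of the deviations from the median. Nothing else is assumed about the weights or the distribution. We deduce exact conditions for the strong law when the observations are nonnegative, and for the law of the iterated logarithm when the weight function is continuous and regularly varying at the endpoints.

Key Words and Phrases: L-statistics, strong law, law of the iterated logarithm, empirical process, relative entropy.

AMS Subject Classification: 60F15, 62G30.

## 1. Introduction.

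Let $X_{n1}\le\dots\le X_{nn}$ be the order statistics of the first $n$ terms of an i.i.d. sequence $(X_i)$ with distribution function $F$. For the sample mean, the conditions in the classical almost sure laws are exact. The strong law (SLLN) and its Marcinkiewicz-Zygmund form (MZSLLN) give the rate $o(n^{(1-p)/p})$, $0<p<2$, if and only if $E|X_1|^p<\infty$. The law of the iterated logarithm (LIL) holds if and only if the variance is finite. We look for exact conditions for

$$L_n=\sum_{i=1}^n \nu\Big(\frac{i-1}{n},\frac in\Big]\,X_{ni},\tag{1}$$

where $\nu$ is a finite nonnegative measure on $(0,1)$. Means, trimmed means, quantiles and empirical distortion risk measures have this form.

Wellner (1977a,b) obtained the SLLN and the LIL, and Bose (1996) the MZSLLN, from power bounds on the weights and on $F^{-1}$. See also Zähle (2014). Van Zwet (1980) proved the SLLN under integrability conditions. Mason (1982) characterized it for certain classes of weights, and Norvaiša (1994) gave further necessary conditions and sufficient conditions. For a Lipschitz weight function and integrable observations, Li, Rao and Tomkins (2001) and Li, Liu and Rosalsky (2008) characterized the LIL and some variants. For U-statistics, Latała and Zinn (2000) have a criterion valid for every kernel. We know of no earlier criterion valid for every $\nu$ and $F$, even for the SLLN.

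Theorem 1 gives such a criterion for all rates $r_n$ that vary by a bounded factor on dyadic blocks. It determines $\limsup|L_n-\operatorname{med}L_n|/r_n$ up to a constant factor, and so decides exactly when this limit is zero, finite or infinite. The SLLN, the MZSLLN and the bounded LIL correspond to three choices of $r_n$. One series controls the two extreme observations. The other involves the least relative entropy needed to move the rest of the statistic by $r_n$. In this generality $L_n$ need not be close to a sample mean, and the proof uses no linearization.

Two consequences are worked out. For nonnegative observations and every $\nu$, the SLLN holds if and only if the weak law holds and the largest term is negligible (Theorem 2). For continuous weight functions that are regularly varying at the endpoints with index above $-1$, we find the exact conditions for the LIL, with the exact constant (Theorem 3). This is an almost sure counterpart of the normality criterion of Mason and Shorack (1992). For signed weights we obtain sufficiency only. Triangular arrays of weights that do not come from a single measure are not treated in general.

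Our second series has the form of the criteria of Prokhorov (1959) and Nagaev (1972) for independent summands. The variational quantity in it is modelled on those of Montgomery-Smith (1990) and Gluskin and Kwapień (1995).

## 2. Inequalities for the Empirical Distribution.

Let $\Gamma_n$ be the empirical distribution function of i.i.d. uniform variables $\xi_1,\dots,\xi_n$. The letters $c,C$ denote positive constants whose values may change. In this section they are absolute. We often use the inequality of Harris (1960): bounded functions of independent variables that are both nondecreasing, or both nonincreasing, in every variable have nonnegative covariance.

For $z=(t,s)\in(0,1)^2$ put $t^*=\min(t,1-t)$ and

$$\chi_n(z)=1\{\Gamma_n(t)\ge s\},\qquad \chi(z)=1\{t\ge s\},\qquad H(z)=s\log\frac st+(1-s)\log\frac{1-s}{1-t}.$$

Say that $z$ is *crossed* at time $n$ if $\chi_n(z)\ne\chi(z)$. Let

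$$S_1=(0,1)^2,\qquad S_j=(0,2^{-j})^2\cup(1-2^{-j},1)^2\quad(j\ge2).$$

Define the *blocks* $R_j=S_j\setminus S_{j+1}$ and the intervals $T_j=[2^{-j-2},2^{-j}]$. For $j\ge2$, $R_j$ has a left half, on which $2^{-j-1}\le\max(s,t)<2^{-j}$, and a right half. The reflection $\xi\mapsto1-\xi$ interchanges the halves. It also interchanges strict and weak inequalities, which affects none of our estimates.

Write $H_0(s,t)=s\log(s/t)-s+t$. Then

$$H=H_0(s,t)+H_0(1-s,1-t),\qquad \frac{(s-t)^2}{2\max(s,t)}\le H_0(s,t)\le\frac{(s-t)^2}{t}.\tag{2}$$

From this and $H\ge s\log(s/t)-s$ we get, for $z\in R_j$,

$$(s-t)^2\le2^{1-j}H,\qquad\text{and}\quad t^*\in T_j\ \text{ if } H\le2^{-j-5},\tag{3}$$

$$t^*\ge2^{-j-1}\exp(-1-2^{j+1}H).\tag{4}$$

The first lemma shows that the costs of crossings in different blocks add up. Its first step is the projection argument of Csiszár (1984).

**Lemma 1.** *There is $c_0\in(0,1]$ such that, for finitely many points $z_j\in R_j$ in distinct blocks,*

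$$P(\text{all the } z_j \text{ are crossed at a common time } n\ge N)\le\exp\Big(-c_0N\sum_jH(z_j)\Big).$$

*For a single point, $c_0$ may be replaced by 1.*

Proof. Discard points on the diagonal. Sort the others into five classes: $j=1$, and for $j\ge2$, left or right half with $s_j>t_j$ or $s_j<t_j$. Keep only a class that carries at least a fifth of $\sum H(z_j)$. If its points are all crossed, $\Gamma_n$ lies in the convex set $\mathcal C$ of distribution functions $G$ with $G(t_j)\ge s_j$ for all $j$ (or $\le$, according to the class).

Among the members of $\mathcal C$ with a density $\varphi$ that is constant between consecutive $t_j$, choose the one minimizing $I=\int\varphi\log\varphi$. As $\mathcal C$ has members with positive density, $\varphi>0$. The first order condition for the minimum is $\int\log\varphi\,dG\ge I$ for $G\in\mathcal C$. So on our event the mean one martingale $\prod_{i\le n}\varphi(\xi_i)$ reaches $e^{NI}$, and this has probability at most $e^{-NI}$.

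For one point, $I=H(z)$. It remains to show $\sum H(z_j)\le CI$ for the two left classes. For $f\ge0$ and $x_j\in[2^{-j-1},2^{-j}]$, Hardy's inequality gives

$$\sum_jx_j^{-1}\Big(\int_0^{x_j}f\Big)^2\le C\int_0^1f^2.\tag{5}$$

If $s_j<t_j$, take $x_j=t_j$ and $f=(1-\varphi)^+$. Then $t_j-s_j\le\int_0^{t_j}f$ and $f^2\le2(\varphi\log\varphi-\varphi+1)$, so (2) and (5) give the claim.

If $s_j>t_j$, put $w(x)=(x-1-\log x)^{1/2}$ for $x\le1$ and $w(x)=0$ for $x>1$. This function is nonincreasing, and it is convex because $x-1-\log x\ge(1-x)^2/2$ on $(0,1]$. Let $q$ be the derivative of the quantile function of $\varphi$. Then $\int_0^{s_j}q\le t_j$ and $\int w(q)^2\le\int(q-1-\log q)=I$. By (2) and Jensen's inequality,

$$H(z_j)\le2H_0(s_j,t_j)=2s_j\,w(t_j/s_j)^2\le2s_j^{-1}\Big(\int_0^{s_j}w(q)\Big)^2 .$$

Now apply (5) with $x_j=s_j$. □

Next is a Bernstein inequality. It is proved by the operator method for Markov chains, for which see Lezaud (1998) and Jiang, Sun and Fan (2018).

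**Lemma 2.** *For finitely many $j$, let $\Lambda_j$ be a measure of mass $x_j\le1/48$ carried by $\{t^*\in T_j\}$. Let $f(z)\in[-1,1]$ be a measurable function of $z$ and $\Gamma_1(t),\dots,\Gamma_M(t)$, with $Ef(z)^2\le\pi$ almost everywhere for each $\Lambda_j$. Then*

$$E\exp\Big(\pm\sum_j\int(f-Ef)\,d\Lambda_j\Big)\le\exp\Big(96\,\pi\sum_jx_j^2\Big).$$

Proof. Split the sum into twelve parts, according to $j \bmod 6$ and to whether $t\le1/2$. Consider a part with $t\le1/2$. The variables $W_j=(1\{\xi_i\le t\}:i\le M,\ t\in T_j)$ form a Markov chain along a residue class. For $M=1$, the maximal correlation of $W_j$ and $W_{j+6}$ is the correlation of $1\{\xi_1\le2^{-j-2}\}$ and $1\{\xi_1\le2^{-j-6}\}$, which is at most $1/4$. Maximal correlation does not increase when a pair is replaced by $M$ independent copies (Witsenhausen (1975)), so this bound holds for every $M$.

Let $Y$ and $u$ be functions of one state of the chain, with $EY=0$, $|Y|\le1/2$ and $EY^2=\sigma^2$. Let $u$ have mean $a$ and standard deviation $b$. The conditional expectation of $e^Yu$ given the next state has mean at most $(1+\sigma^2)|a|+2\sigma b$ in modulus, and standard deviation at most $(\sigma|a|+b)/2$. The squares of these two bounds add up to at most $(1+16\sigma^2)(a^2+b^2)$. Iterating along the chain gives $E\exp\sum Y_j\le\exp(8\sum EY_j^2)$.

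Apply this to twelve times each part, and use Hölder's inequality. □

**Lemma 3.** *Let $N=2^m$, $j<m$, $y\ge1$ and $B=R_j\cap\{NH\le y\}$. Each of the events $\{\chi_N=1\text{ on }B\}$ and $\{\chi_N=0\text{ on }B\}$ has probability at least $e^{-Cy}$.*

Proof. Put $\kappa=N2^{-j}$, and suppose first that $y\le2^{-14}\kappa$. By (3), $t^*\in T_j$ and $N|s-t|\le(2y\kappa)^{1/2}$ on $B$. By Harris' inequality and symmetry, we need only treat $t\le1/2$.

Let $a=2^{-j-2}$. The binomial variable $N\Gamma_N(a)$ has mean $\kappa/4$, and $8(y\kappa)^{1/2}\le\kappa/16$. By Stirling's formula it deviates from its mean by at least $8(y\kappa)^{1/2}$, in either prescribed direction, with probability at least $e^{-Cy}$. Given $\Gamma_N(a)$, the martingale $N(\Gamma_N(t)-t)/(1-t)$ has variance at most $4\kappa$ on $T_j$. By Kolmogorov's inequality it moves by at most $4\kappa^{1/2}$ there, with conditional probability at least $3/4$. In that case $N(\Gamma_N(t)-t)$ has the prescribed sign and modulus at least $2(y\kappa)^{1/2}$ throughout $T_j$, as required.

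Now let $y>2^{-14}\kappa$. By (4), $t^*\ge\tau=2^{-j-1}e^{-1-2y/\kappa}$ on $B$. For $j\ge2$ it again suffices to treat the left half. There $\chi_N=0$ if $\Gamma_N(2^{-j})=0$, and $\chi_N=1$ if $N\Gamma_N(\tau)=\kappa$. These events have probabilities at least $e^{-2\kappa}$ and $(N\tau/\kappa)^\kappa e^{-\kappa}$. For $j=1$, place all observations below $\tau$, or all above $1-\tau$, which has probability $\tau^N$. All three bounds are at least $e^{-Cy}$. □

Given $N=2^m$, the *level* of $z$ is the least integer $l\ge0$ with $NH(z)\le2^l$. Thus $NH(z)\ge(2^l-1)/2$.

**Lemma 4.** *Let $z\in R_j$ have level $l\le m-j-5$. Let $Q$ be an interval of $2^{m-q}$ integers in $[N,2N)$, where $0\le q\le m-j$. Then*

$$P(n\mapsto\chi_n(z)\text{ is not constant on }Q)\le\pi_{ql}:=C\,2^{-q/6}\exp(-2^l/8).$$

Proof. Put $\kappa=N2^{-j}$ and $\delta=2^{-q}\ge1/\kappa$. The event requires the random walk $n(\Gamma_n(t)-s)$ to change sign on $Q$. By (3), its drift over $Q$ is at most $\delta(2^{l+1}\kappa)^{1/2}$. Its centered part moves by more than $\delta^{1/3}\kappa^{1/2}$ with probability at most $\delta^{1/3}$. Its value at the first point of $Q$ is a shifted binomial variable with atoms at most $C\kappa^{-1/2}$.

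Since $\delta^{1/3}\kappa^{1/2}\ge1$, the probability is therefore at most $C2^{l/2}\delta^{1/3}$. By Lemma 1 it is also at most $\exp(-(2^l-1)/2)$. Take the geometric mean of the two bounds. □

**Lemma 5.** *Let the event $E_m$ depend symmetrically on $\xi_1,\dots,\xi_{2^m}$. If $\sum P(E_m)=\infty$, then almost surely infinitely many $E_m$ occur.*

Proof. For a symmetric function $f$ of $\xi_1,\dots,\xi_n$, the Hoeffding decomposition gives $\operatorname{Var}E(f\mid\xi_1,\dots,\xi_k)\le(k/n)\operatorname{Var}f$ (see Dembo, Kagan and Shepp (2001)). Hence the indicators of $E_m$ and $E_i$ have correlation at most $2^{-|m-i|/2}$. So the variance of $\sum_{m\le M}1_{E_m}$ is at most $C$ times its mean, and Chebyshev's inequality applies. □

## 3. Strong Laws for L-Statistics.

Let $g=F^{-1}$ be the left continuous quantile function, and take $X_i=g(\xi_i)$. Let $\mu[a,b)=g(b)-g(a)$ and $\Lambda(dt,ds)=\mu(dt)\,\nu(ds)$. Since $\Gamma_n^{-1}(s)\le t$ exactly when $\Gamma_n(t)\ge s$,

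$$L_n=\int g(\Gamma_n^{-1})\,d\nu=g(\tfrac12)\,\nu(0,1)-\int\big(\chi_n-1\{t\ge\tfrac12\}\big)\,d\Lambda.\tag{6}$$

For $m\ge2$ and $x>0$, let $p_m^-(x)$ and $p_m^+(x)$ be the lengths of the intervals

$$\{t<2^{-m}:\ \mu(t,2^{-m})\,\nu(0,2^{-m})>x\},\qquad\{t>1-2^{-m}:\ \mu(1-2^{-m},t)\,\nu(1-2^{-m},1)>x\}.$$

Put $p_m=\max(p_m^-,p_m^+)$. This measures the chance that a given observation, by being extreme, displaces $L_{2^m}$ by $x$. By definition,

$$\Lambda\big(S_m\cap\{t^*>p_m(x)\}\big)\le2x.\tag{7}$$

For the other observations put $a_j(h)=\Lambda(R_j\cap\{H\le h\})$, which is finite by (4). Define

$$K_m(u)=\sup\Big\{\sum_{j<m}\min(y_j,1)^{1/2}\,a_j\big(2^{-m}\max(y_j,1)\big):\ y_j\ge0,\ \sum_j y_j\le u\Big\},\tag{8}$$

$$u_m(x)=\inf\{u>0:K_m(u)>x\},\qquad\inf\emptyset=\infty.$$

One may think of $y_j$ as an amount of entropy spent in block $j$. An amount $y_j\ge1$ carries the empirical distribution across a band. A smaller amount only biases the block.

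Replacing $y_j$ by $2^{-k}y_j$ shows that

$$\sum_{j<m-k}\min(y_j,1)^{1/2}a_j\big(2^{-m}\max(y_j,1)\big)\le2^{k/2}K_{m-k}(u)\qquad\text{if }\sum_j y_j\le2^ku.\tag{9}$$

Let $(r_n)$ be positive numbers such that, for some $D\ge1$,

$$D^{-1}\le r_k/r_n\le D\qquad\text{whenever } n\le k\le2n.\tag{10}$$

Write $b_m=r_{2^m}$, and let $M_n$ be a median of $L_n$. The two conditions are

$$(\mathrm A_\varepsilon)\quad\sum_m2^m\,p_m(\varepsilon b_m)<\infty,\qquad\qquad(\mathrm B_\varepsilon)\quad\sum_m\exp\big(-u_m(\varepsilon b_m)\big)<\infty.$$

**THEOREM 1.** *Let $F$ be any distribution function, let $\nu$ be any finite nonnegative measure on $(0,1)$, and assume (10). Let $\varepsilon_0\in[0,\infty]$ be the infimum of the $\varepsilon>0$ for which both $(\mathrm A_\varepsilon)$ and $(\mathrm B_\varepsilon)$ hold. Then*

$$C^{-1}\varepsilon_0\le\limsup_{n\to\infty}\frac{|L_n-M_n|}{r_n}\le C\varepsilon_0\quad\text{almost surely},$$

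*where $C$ depends only on $D$. The lower bound holds with any constants in place of $M_n$.*

In particular, $L_n=\theta+o(r_n)$ almost surely if and only if this holds in probability and both series converge for every $\varepsilon>0$. The case $r_n=n^{(1-p)/p}$ is the MZSLLN.

Proof. Constants may now depend on $D$, except in Step 1. Throughout, $N=2^m$.

*Step 1. A lower bound for fixed $N$.* We show that for all real $a$ and all $x>0$,

$$P(|L_N-a|\ge cx)\ge c\max\big(Np_m(x),\,e^{-Cu_m(x)}\big).\tag{11}$$

Let $Y=\int_B\chi_N\,d\Lambda$, where $B$ has finite measure or is the left half of $S_m$. By (6), both $Y$ and $-L_N-Y$ are nonincreasing in every $\xi_i$. Suppose that, for some $y$, the events $\{Y\le y\}$ and $\{Y\ge y+x\}$ each have probability at least $\pi$. Intersect them with the events that $-L_N-Y$ is at most, respectively at least, its median. Harris' inequality then gives $P(|L_N-a|\ge x/2)\ge\pi/2$. We use this observation three times.

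First let $B$ be the left half of $S_m$. Then $Y=0$ with probability at least $(1-1/N)^N\ge1/4$. Also $Y>x$ when $\min_{i\le N}\xi_i<p_m^-(x)$, which has probability at least $Np_m^-(x)/2$. With its mirror image, this gives the first bound in (11).

Next suppose $K_m(u)>x$, and choose $(y_j)$ for which the sum in (8) exceeds $x$. Let $\mathcal J$ consist of the $j$ with $y_j\ge1$ or $j>m-5$. If these terms contribute more than $x/2$, take

$$B=\bigcup_{j\in\mathcal J}R_j\cap\{NH\le\max(y_j,1)\}.$$

By Lemma 3 and Harris' inequality, $Y$ takes each of the values $0$ and $\Lambda(B)>x/2$ with probability at least $e^{-C(u+4)}$.

Otherwise the other terms contribute more than $x/2$. Divide their indices into at most $u+1$ groups $G$, each with $\sum_Gy_j\le2$. Put

$$Y_j=\int_{R_j\cap\{NH\le1\}}\chi_N\,d\Lambda,\qquad Z_G=\sum_{j\in G}(Y_j-EY_j),\qquad \sigma_G^2=\sum_{j\in G}a_j(1/N)^2.$$

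By the Cauchy-Schwarz inequality, $\sum_G\sigma_G\ge x/3$. Lemma 3 gives $\operatorname{Var}Y_j\ge c\,a_j(1/N)^2$. The covariances are nonnegative, so $EZ_G^2\ge c\sigma_G^2$. Lemma 2 gives $EZ_G^4\le C\sigma_G^4$. Hence $EZ_G^+=EZ_G^-\ge c\sigma_G$, and by the Paley-Zygmund inequality $P(\pm Z_G\ge c\sigma_G)\ge c$ for each sign. Harris' inequality now gives $P(\pm\sum_GZ_G\ge cx)\ge c^{u+1}$. Taking $Y=\sum Y_j$ completes the proof of (11).

*Step 2. The lower bound of the theorem.* Suppose $\limsup|L_n-c_n|/r_n<c\varepsilon$ with positive probability, where $c$ is the constant in (11) and the $c_n$ are arbitrary. By Lemma 5 and (11), $(\mathrm A_\varepsilon)$ holds, and $\sum_m\exp(-2^ku_m(\varepsilon b_m))<\infty$ for an absolute integer $k$. It remains to remove the factor $2^k$.

Put $v_j=-\log\big(e\,2^{j+1}p_j(\varepsilon b_j)\big)$, so that $\sum e^{-v_j}<\infty$. By (4) and (7),

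$$a_j(2^{-m}y)\le2\varepsilon b_j\qquad\text{if } 2\le j<m \text{ and } y<v_j.\tag{12}$$

For large $m$, (9) and (12) show that $K_m(u)\le C\varepsilon b_m$ whenever

$$u<\min\big(2^ku_{m-k}(\varepsilon b_{m-k}),\,v_{m-k},\dots,v_{m-1}\big).$$

So $(\mathrm B_{C\varepsilon})$ holds, and $\varepsilon_0\le C\varepsilon$.

*Step 3. Truncation.* For the upper bound, rescale $r_n$ so that $\varepsilon=1$. For later use, we assume only $(\mathrm A_1)$ and

$$\sum_m\exp(-3u_m(b_m))<\infty.\tag{13}$$

Write $p_j=p_j(b_j)$ and fix $\eta\in(0,1/4)$. Choose $i_0\ge2$ so that $\sum_{j\ge i_0}2^{j+1}p_j<\eta$ and $u_j(b_j)\ge2$ for $j\ge i_0$. Put

$$R_j'=R_j\cap\{t^*>p_j\}\quad(j\ge i_0),\qquad R_j'=R_j\cap\{H\le2^{-i_0}\}\quad(j<i_0).$$

For $j\ge i_0$, a point in the left half of $R_j\setminus R_j'$ is crossed only if $\Gamma_n(p_j)\ge2^{-j-1}$. By the maximal inequality for reversed martingales, the probability that this ever happens is at most $2^{j+1}p_j$. For $j<i_0$, the set $R_j\setminus R_j'$ is at a positive distance from the diagonal. By the Glivenko-Cantelli theorem it eventually contains no crossed point.

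By $(\mathrm A_1)$, almost surely for large $m$, none of $\xi_1,\dots,\xi_{2N}$ is within $p_m$ of $0$ or $1$. By (7), the set $S_m$ then contributes at most $2b_m$ to (6). Define the finite quantities

$$\theta_m=g(\tfrac12)\nu(0,1)-\int_{S_m^c}\big(\chi-1\{t\ge\tfrac12\}\big)\,d\Lambda,\qquad Y_n(B)=\int_B(\chi_n-\chi)\,d\Lambda\quad(\Lambda(B)<\infty).$$

We have shown that, outside an event of probability at most $2\eta$, for all large $m$,

$$\Big|L_n-\theta_m+\sum_{j<m}Y_n(R_j')\Big|\le2b_m\qquad(N\le n<2N).\tag{14}$$

*Step 4. Cells.* For $m\ge i_0$ put

$$U_m=\inf_{i\ge i_0}\big\{\min(u_i(b_i)-1,\ i)+|i-m|\big\}.$$

Then $U_m\ge1$, $K_m(U_m)\le b_m$, $U_m\le(1+|m-i|)U_i$ and $\sum e^{-3U_m}<\infty$.

Fix a large $m$, and write $U=U_m$ and $b=b_m$. An integer $k$, depending only on $D$, is chosen in Step 5. By (7), the blocks with $m-k\le j<m$ contribute at most $Cb$ to (14). For $j<m-k$, let the *cell* $B_{jl}$ be the set of points of $R_j'$ of level $l$, and put $x_{jl}=U\Lambda(B_{jl})/b$. Null cells are ignored. We claim that, with $A$ depending only on $D$,

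$$x_{jl}\le A^{l+1}U,\qquad\sum_j\min(x_{jl},1)^2\le A^{l+1}U.\tag{15}$$

Let $i=\max(m-l,i_0)$. There are at most $l$ indices $j\ge i$, and for them $\Lambda(B_{jl})\le2b_j$. For $j<i$,

$$\Lambda(B_{jl})\le a_j(2^{-i})\le K_i(1)\le b_i.$$

This gives the first bound. Next put $\zeta_j=\min(U_ia_j(2^{-i})/b_i,1)$ and $\Sigma=\sum_{j<i}\zeta_j^2$. If $\Sigma>U_i$, the choice $y_j=\zeta_j^2U_i/\Sigma$ gives $K_i(U_i)\ge b_i(\Sigma/U_i)^{1/2}>b_i$, which is impossible. So $\Sigma\le U_i\le(1+l)U$. Since $U/b\le(1+l)D^lU_i/b_i$, the second bound follows.

Call $B_{jl}$ *small* if $x_{jl}\le2^{-l}$ and $l\le m-j-5$, and *large* otherwise. By (15) there are at most $A_1^{l+1}U$ large cells of level $l$, where $A_1$ does not depend on $k$.

*Step 5. Large cells.* Let

$$V=\max_{N\le n<2N}\sum_{B\text{ large}}|Y_n(B)|.$$

In each large cell $B$ choose a random point $z_B$ with law $\Lambda(\cdot\cap B)/\Lambda(B)$, independently of the sample. Put

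$$V'=\max_{N\le n<2N}\sum_{B\text{ large}}\Lambda(B)\,1\{z_B\text{ is crossed at time }n\}.$$

Then $V\le E(V'\mid\xi_1,\xi_2,\dots)$.

Let $\mathcal E$ be the event that some finite family of the $z_B$, lying in distinct blocks and with levels satisfying $\sum2^l>2^kU_{m-k}$, is crossed at a common time $n\ge N$. Condition on the points and sum the bound of Lemma 1 over all such families. This gives

$$P(\mathcal E)\le e^{-c_02^kU_{m-k}/4}\prod_{B_{jl}\text{ large}}\big(1+2e^{-c_02^l/4}\big)\le\exp\Big(-\frac{c_02^kU}{4(k+1)}+A_2U\Big),$$

with $A_2$ independent of $k$. Choose $k$ so that the right side is at most $e^{-8U}$.

Outside $\mathcal E$, fix $n$ and let $l_j$ be the highest level of a crossed $z_B$ in block $j$. Apply (9) with $y_j=2^{l_j}$, and with $y_j=0$ if the block has no such point. We get $V'\le2^{k/2}b_{m-k}$ outside $\mathcal E$.

By (15) and Lemma 1,

$$\|V'\|_2\le\sum_lA_1^{l+1}U\cdot A^{l+1}b\cdot e^{-(2^l-1)/4}\le CUb.$$

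Jensen's inequality and the Cauchy-Schwarz inequality give $E(V-2^{k/2}b_{m-k})^+\le E(V'1_{\mathcal E})\le CUb\,e^{-4U}$. Hence

$$P(V>Cb)\le Ce^{-3U}.\tag{16}$$

*Step 6. Small cells.* Here cancellation matters. We use chaining in $n$, and stop each chain according to the size of the cell, in the manner of Ossiander (1987).

Fix $l$. Write $B_j$ and $x_j$ for the small cells $B_{jl}$ and the numbers $x_{jl}$, and put

$$q_j=\min\big(m-j,\ \lceil6\log_2(1/x_j)\rceil\big).$$

For $N\le n<2N$, let $Q_q(n)$ be the dyadic subinterval of $[N,2N)$ of length $2^{m-q}$ that contains $n$, and let $n_q$ be its first point. Put $\Delta_0=Y_N$ and $\Delta_q=Y_{n_q}-Y_{n_{q-1}}$. Let $O_Q(B)$ be the $\Lambda$-measure of the points of $B$ at which $\chi_n$ is not constant for $n\in Q$. Then

$$\Big|Y_n(B_j)-\sum_{q\le q_j}\Delta_q(B_j)\Big|\le O_{Q_{q_j}(n)}(B_j).$$

The sums

$$Z_Q=\frac Ub\sum_{j:\,q_j\ge q}\Delta_q(B_j),\qquad Z_Q'=\frac Ub\sum_{j:\,q_j=q}O_Q(B_j)$$

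depend on $n$ only through $Q=Q_q(n)$. With this $Q$,

$$\frac Ub\Big|\sum_j\big(Y_n(B_j)-EY_n(B_j)\big)\Big|\le\sum_q\big(|Z_Q-EZ_Q|+|Z_Q'-EZ_Q'|+2EZ_Q'\big).\tag{17}$$

By Lemma 4 and (15),

$$\sum_qEZ_Q'\le\sum_jx_j\,\pi_{q_jl}\le Ce^{-2^l/8}\sum_jx_j\big(x_j+2^{-(m-j)/6}\big)\le Ce^{-2^l/8}A^{l+1}U.$$

The sum of these bounds over $l$ is at most $CU$.

Every cell occurring in $Z_Q$ or $Z_Q'$ has $x_j\le\min(2^{-l},2^{-(q-1)/6})\le2\cdot2^{-(q+l)/12}$. The integrands take values in $\{-1,0,1\}$. They are nonzero with probability at most $C\pi_{ql}$, by Lemma 4 (by Lemma 1 for $\Delta_0$). Put $\lambda=2^{(q+l)/12}/96$. For $Z=Z_Q$ or $Z=Z_Q'$, Lemma 2 and (15) give

$$Ee^{\pm\lambda(Z-EZ)}\le\exp\big(C\lambda^2\pi_{ql}A^{l+1}U\big)\le e^{CU}.$$

So $|Z-EZ|\le((C+3)U+q+l)/\lambda$, except with probability $2e^{-3U-q-l}$. These thresholds have sum at most $CU$ over $q$ and $l$. There are $2^q$ intervals $Q$ for each $q$, so the exceptional probabilities have sum at most $Ce^{-3U}$. By (17),

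$$P\Big(\max_{N\le n<2N}\Big|\sum_{B\text{ small}}\big(Y_n(B)-EY_n(B)\big)\Big|>Cb\Big)\le Ce^{-3U}.\tag{18}$$

*Step 7. Conclusion.* For $N\le n<2N$ put

$$c_n=\theta_m-\sum_{B\text{ small}}EY_n(B).\tag{19}$$

By (14), (16), (18) and the Borel-Cantelli lemma, $\limsup|L_n-c_n|/r_n\le C$ with probability at least $1-2\eta>1/2$. It follows that $\limsup|M_n-c_n|/r_n\le C$. So $\limsup|L_n-M_n|/r_n\le2C$ with probability at least $1-2\eta$. Since $C$ does not depend on $\eta$, the theorem is proved. □

**Remark 1.** The quantities $p_m$ and $a_j$ increase with $\mu$ and $\nu$. By the Jordan decomposition, the upper bound therefore holds for a signed $\nu$, and for a left continuous $g$ of locally bounded variation, when the series are formed from $|\mu|$ and $|\nu|$. □

From now on $\ell_n=(2n^{-1}\log\log n)^{1/2}$ for $n\ge3$, $\ell_1=\ell_2=1$, and $\theta=\int g\,d\nu$.

**Example 1.** The LIL can fail even when $X_1$ is bounded, the extreme terms are negligible and $L_n-\theta=o_P(n^{-1/2})$. For $j\ge16$ let $s_j=2^{-j^2}$ and $t_j=s_j/\log j$. Let $\mu$ and $\nu$ be purely atomic, with $\mu\{t_j\}=\nu\{s_j\}=w_j=s_j^{1/4}(\log j)^{1/8}$. Take $r_n=\ell_n$.

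Since $w_jw_{j+1}=o(t_j^{1/2})$, we have $\Lambda(S_m)=o(b_m)$. So $(\mathrm A_\varepsilon)$ holds for all $\varepsilon$. The probability that some atom of $\Lambda$ above the diagonal is crossed at time $n$ is at most $\sum_j\min(nt_j,\,t_j/s_j,\,e^{-cns_j})$, which tends to $0$. The expected crossed mass below the diagonal is at most $C\sum_jw_jw_{j+1}e^{-cnt_j}=o(n^{-1/2})$. Hence $L_n-\theta=o_P(n^{-1/2})$.

Now choose $m$ with $(\log j)^{3/4}\le2^ms_j<2(\log j)^{3/4}$. For large $j$, $2^mH(t_j,s_j)\le\log j$, while $w_j^2/b_m\to\infty$. So $u_m(\varepsilon b_m)\le\log j$ eventually, and $(\mathrm B_\varepsilon)$ fails for every $\varepsilon$. Therefore $\limsup|L_n-\theta|/\ell_n=\infty$ almost surely. □

## 4. The SLLN and the LIL.

For $r_n\equiv1$ and nonnegative observations, the second series can be replaced by a single limit. Put

$$\omega_m=\sum_{j<m}a_j(2^{-m})=\Lambda\big(S_m^c\cap\{H\le2^{-m}\}\big),$$

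and consider the condition

$$(\mathrm M)\qquad\sum_nP\big(\nu(1-\tfrac1n,1)\,X_1>\varepsilon\big)<\infty\quad\text{for every }\varepsilon>0.$$

**THEOREM 2.** *Let $X_1\ge0$, and let $\nu$ be any finite nonnegative measure on $(0,1)$ with $\theta<\infty$. The following are equivalent.*

*(a) $L_n\to\theta$ almost surely.*

*(b) (M) holds and $L_n\to\theta$ in probability.*

*(c) (M) holds and $\omega_m\to0$.*

Proof. Take $r_n\equiv1$. As $g$ is bounded near $0$, $p_m^-(\varepsilon)=0$ for large $m$. Write $\nu_m=\nu(1-2^{-m},1)$. Since $\theta<\infty$, $\nu_m\,g((1-2^{-m})+)\to0$. So for large $m$, $p_m^+(\varepsilon)$ lies between $P(\nu_mX_1>2\varepsilon)$ and $P(\nu_mX_1>\varepsilon)$. Thus (M) says that $(\mathrm A_\varepsilon)$ holds for all $\varepsilon$. By Theorem 1, (a) implies (b).

Assume (b). If $\Lambda$ charged the diagonal, we would have $a_j(0)>0$ for some $j$, and (11) would contradict convergence in probability. So $g$ is continuous $\nu$-almost everywhere. By dominated convergence, $\int(g-g(\Gamma_n^{-1}))^+d\nu\to0$ almost surely. Together with (b), this gives

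$$\int|\chi_n-\chi|\,d\Lambda=\int|g(\Gamma_n^{-1})-g|\,d\nu\to0\quad\text{in probability}.$$

By Lemma 3, each point of the set defining $\omega_m$ is crossed at time $2^m$ with probability at least $c$. The crossed mass of that set is at most $\omega_m$ and has mean at least $c\omega_m$. It is therefore at least $c\omega_m/2$ with probability at least $c/2$. Hence $\omega_m\to0$.

Assume (c). Fix $\varepsilon$ and put $\delta_i=2^ip_i(\varepsilon)$. Let $d_m$ be the least integer $d\ge0$ such that $d\ge m/2$ or $\delta_{m-d}\ge e^{-2d-1}$. Then

$$e^{-3d_m}\le e^{-3m/2}+\sum_{d<m/2}e^{1-d}\delta_{m-d},$$

which is summable in $m$.

Let $1\le d<d_m$ and $i=m-d$. In $K_m(d)$, the terms with $j<i$ contribute at most $\omega_i$. By (4), the points counted in the other terms lie in $S_i$ and have $t^*\ge2^{-m}e^{-1-d}>p_i(\varepsilon)$. By (7) they contribute at most $2\varepsilon$. So $u_m(3\varepsilon)\ge d_m-1$ for large $m$, and (13) holds with $b_m\equiv3\varepsilon$.

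Steps 3 to 7 now give $\limsup|L_n-c_n|\le C\varepsilon$ with probability at least $1-2\eta$, where $c_n$ is as in (19). By Lemma 1,

$$|c_n-\theta_m|\le\sum_{l\ge0}e^{-(2^l-1)/2}\,\omega_{\max(m-l,i_0)}\to0.$$

Also $\theta_m\to\theta$. Since $\varepsilon$ and $\eta$ are arbitrary, (a) follows. □

**Example 2.** Suppose in addition that $\nu(1-2s,1)\le C\nu(1-s,1)$ for small $s$. By (4) and $\theta<\infty$, the sets defining $\omega_m$ then lie in one set of finite $\Lambda$-measure. So $\omega_m$ tends to the mass of the diagonal. The SLLN therefore holds if and only if (M) holds and $\mu$ and $\nu$ have no common atom. When $\nu(1-s,1)=s^a$, (M) reads $EX_1^{1/a}<\infty$. Compare Mason (1982). □

We turn to the LIL, and assume the following.

(R) $\nu(dt)=J(t)\,dt$, where $J\ge0$ is continuous on $(0,1)$. At each endpoint, $J$ either vanishes in a neighborhood or is regularly varying with index greater than $-1$.

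Define

$$\sigma^2=\iint\big(\min(s,t)-st\big)J(s)J(t)\,\mu(ds)\mu(dt),\qquad\alpha(x)=-\int\big(1\{x\le t\}-t\big)J(t)\,\mu(dt).$$

When $\sigma^2<\infty$, the projection $\alpha(\xi_1)$ has mean $0$ and variance $\sigma^2$. The extreme terms need a condition only at an endpoint with nonnegative index.

(E) If the index at $0$ is nonnegative, then $\sum_nP\big(J(1/n)X_1^->(n\log\log n)^{1/2}\big)<\infty$. If the index at $1$ is nonnegative, the same holds with $J(1-1/n)X_1^+$.

**THEOREM 3.** *Assume (R). There are constants $c_n$ with $L_n-c_n=O(\ell_n)$ almost surely if and only if $\sigma^2<\infty$ and (E) holds. In that case, almost surely,*

$$L_n-M_n=n^{-1}\sum_{i=1}^n\alpha(\xi_i)+o(\ell_n),\qquad\limsup_{n\to\infty}\ \pm\frac{L_n-M_n}{\ell_n}=\sigma.$$

*If moreover $J$ is differentiable near the endpoints, with $t(1-t)|J'(t)|\le CJ(t)$ there, then $\theta$ is finite and may replace $M_n$.*

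Proof. Take $r_n=\ell_n$, so that $b_m$ is of order $(2^{-m}\log m)^{1/2}$. Constants may depend on $J$. If $J$ vanishes near an endpoint, the part of $\mu$ close enough to it eventually contributes a constant to (6). By symmetry it is then enough to discuss the endpoint $0$, with index $\gamma>-1$.

By Karamata's theorem, $\psi(t)=\nu(0,t)\sim tJ(t)/(1+\gamma)$. Put

$$\beta_j=2^{j/2}\psi(2^{-j})\,\mu[2^{-j-1},2^{-j}).$$

The contribution of this endpoint to $\sigma^2$ is comparable to $\sum_{i,j}2^{-|i-j|/2}\beta_i\beta_j$. It is finite exactly when $\sum\beta_j^2<\infty$. Potter's bounds (Bingham, Goldie and Teugels (1987, Theorem 1.5.6)) give, for $\gamma'>\gamma$ and integers $x\ge0$,

$$\psi(2^{-j})\,\mu[2^{-j-x},2^{-j})\le C\,2^{-j/2}\sum_{0\le d<x}\beta_{j+d}\,2^{(\gamma'+1/2)d}.\tag{20}$$

*The first series.* Suppose $\sum\beta_j^2<\infty$. If $\gamma<0$, take $\gamma'<0$ and put $\tilde\beta_j=\sum_{d\ge0}\beta_{j+d}2^{\gamma'd}$. This sequence is square summable. The right side of (20) is at most $C2^{(x-j)/2}\tilde\beta_j$, so $2^jp_j^-(\varepsilon b_j)\le C\tilde\beta_j^2/\varepsilon^2$, which is summable.

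If $\gamma\ge0$, Potter's bounds and the boundedness of $(\beta_j)$ give $\psi(2^{-m})|g(2^{-m})|=O(2^{-m/2})=o(b_m)$. So for large $m$,

$$P\big(\psi(2^{-m})X_1^->2\varepsilon b_m\big)\le p_m^-(\varepsilon b_m)\le P\big(\psi(2^{-m})X_1^->\varepsilon b_m/2\big).$$

The sequence $\ell_n/\psi(1/n)$ is regularly varying with positive index, so the convergence of the resulting series does not depend on $\varepsilon$. Thus, when $\sigma^2<\infty$, each $(\mathrm A_\varepsilon)$ is equivalent to (E).

*Necessity.* Theorem 1 gives $(\mathrm A_\varepsilon)$ and $(\mathrm B_\varepsilon)$ for some $\varepsilon$. For each large $j$, (2) gives $a_j(h)\ge c\beta_jh^{1/2}$ for all small $h$, with $c$ independent of $j$. Take a finite set of such $j$ on which $\sum\beta_j^2=\beta^2>0$, and put $y_j=(\beta_j/\beta)^2\log m$ there. Then $K_m(\log m)\ge c\beta b_m$ for large $m$. If $c\beta>\varepsilon$, the terms of $(\mathrm B_\varepsilon)$ are eventually at least $1/m$, which is impossible. So $\sigma^2<\infty$, and (E) follows.

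*Sufficiency.* Up to an additive constant, $L_n$ is additive in $\mu$. First replace $\mu$ by its restriction to $(0,2^{-i})$, with $i$ large, and put $\eta_i^2=\sum_{j\ge i}\beta_j^2$. Fix $\varepsilon>0$ and an integer $k$ with $2^k\ge8(\gamma+2)$. With $v_j$ as in Step 2, let

$$\beta_m^*=\max\Big(\frac1m,\ \sup_j\beta_j2^{-|j-m|}\Big),\qquad u=\min\Big(2\log\frac1{\beta_m^*},\ v_{m-k}-1,\dots,v_{m-1}-1\Big).$$

Then $e^{-u}$ is summable in $m$, and $1\le u\le2\log m$ for large $m$. The terms of $K_m(u)$ are of three kinds.

(i) The terms with $j\ge m-k$ contribute at most $C\varepsilon b_m$, by (12).

(ii) If $2^{m-j}\ge32u$, then (3) gives $a_j(h)\le C(\beta_j+\beta_{j+1})h^{1/2}$ for $h\le u2^{-m}$. By the Cauchy-Schwarz inequality these terms contribute at most $C\eta_i(u2^{-m})^{1/2}\le C\eta_ib_m$.

(iii) If $2^k<2^{m-j}<32u$, then by (4) the points counted have $t\ge2^{-j-x}$, where $x=\lceil3+2^{1-k}u\rceil$. Use (20) with $\gamma'=\gamma+1/2$, and note that $\beta_{j+d}\le2^{m-j+d}\beta_m^*$. These terms contribute at most

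$$C2^{-m/2}u^{3/2}\beta_m^*\,2^{(\gamma+2)x}\le C2^{-m/2}u^{3/2}\beta_m^*\,e^{u/4}=o(2^{-m/2}).$$

So $K_m(u)\le C(\eta_i+\varepsilon)b_m$ for large $m$, and $\varepsilon_0\le C\eta_i$. By Theorem 1, the centered tail part of $L_n$, divided by $\ell_n$, has limit superior at most $C\eta_i$ in modulus. By the Hartman-Wintner LIL, the same is true of the tail part of $\bar\alpha_n=n^{-1}\sum_{d\le n}\alpha(\xi_d)$.

For the restriction of $\mu$ to $[2^{-i},1-2^{-i}]$ we use the differential argument of Boos (1979), as in Proposition 1 of Bose (1996). Uniformly on that interval,

$$\psi(\Gamma_n(t))-\psi(t)-J(t)(\Gamma_n(t)-t)=o\big(\sup_t|\Gamma_n(t)-t|\big)=o(\ell_n)$$

almost surely, by the Chung-Smirnov LIL.

Now add the three parts, and let $\eta_i$ account for both tails. We obtain constants $c_n$ with $\limsup|L_n-c_n-\bar\alpha_n|/\ell_n\le C\eta_i$ almost surely. Since $\bar\alpha_n=o_P(\ell_n)$, also $\limsup|M_n-c_n|/\ell_n\le C\eta_i$. Letting $i\to\infty$ gives the representation, and hence the LIL.

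*The centering.* We have $\int_0^{1/n}\psi\,d\mu=O(n^{-1/2})$. So $\theta$ is finite, and $L_n-\theta=-\int(\psi(\Gamma_n)-\psi)\,d\mu$. Under the derivative bound, Taylor's formula and Potter's bounds give, for small $t$ and $x=\Gamma_n(t)/t-1$,

$$|\psi(\Gamma_n(t))-\psi(t)-J(t)(\Gamma_n(t)-t)|\le C\psi(t)\big(x^2+|x|^{\gamma+3}\big).$$

For $t\ge\delta/n$ the right side has mean at most $C_\delta\psi(t)/(nt)$, and the $\mu$-integral of this bound is $O(n^{-1/2})$. For $t<\delta/n$, with probability at least $1-\delta$ we have $x=-1$ throughout, and the integral is again $O(n^{-1/2})$. Hence $L_n-\theta=O_P(n^{-1/2})$, and so $M_n-\theta=o(\ell_n)$. □

**Example 3.** Consider the $Q$-$Q$ plot statistic $n^{-1}\sum_i\Phi^{-1}(i/(n+1))X_{ni}$, whose MZSLLN is Example 3 of Bose (1996). Suppose $EX_1^2\log(e+|X_1|)<\infty$. Then $\int g^2\log(1/t^*)\,dt<\infty$, and the positive and negative parts of $J=\Phi^{-1}$ satisfy all the conditions of Theorem 3.

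The coefficient $\Phi^{-1}(i/(n+1))$ differs from $n\int_{(i-1)/n}^{i/n}J$ by at most $C/\min(i,n+1-i)$. By the Cauchy-Schwarz inequality, this changes the statistic by $O(n^{-1/2})$ almost surely. Subtracting the two representations, we find that the statistic obeys the LIL about $\theta$, with constant $\sigma$, for every such $F$. □
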